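# Tree Initialization and Logarithmic Hardness for Multi-way Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent matching of $n$ sets of elements when dissimilarity is a metric and a weighted graph $G$ specifies which pairs of sets are compared. A standard initialization composes optimal pairwise matchings along a tree, and a well-chosen tree gives an $O(\log n)$-approximation. We prove that this order is optimal among all polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. More precisely, for every fixed $G$ the problem is hard to approximate within any factor below the best congestion of a linear oblivious routing on $G$. This factor is $\Omega(\log n)$ already on planar grids and on graphs of treewidth two. On products of complete graphs it equals the ratio of tree initialization; on the hypercube, for example, the approximation threshold is exactly $(1+\log_2 n)/2$. The same lower bounds hold unconditionally for the gap between permutations and multi-marginal transport plans.

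## 1 INTRODUCTION

In multi-way matching we are given sets $X_1,\dots,X_n$ of $m$ elements each, and we look for bijections between them that compose consistently and pair up similar elements (Pachauri et al., 2013). Often only some pairs of sets are compared, such as images taken from neighboring viewpoints, and some comparisons count more than others. These pairs form a weighted *comparison graph*.

Tang and Jebara (2017) showed that the objective is NP-hard to optimize. They proposed to compose optimal pairwise matchings along a spanning tree and then run coordinate updates. This method is exact when the pairwise optima are consistent, and with high probability under a noise model. Wang and Hu (2026) showed that in planted models, using all pairs together can tolerate more noise than using one tree. It is natural to ask how much a tree loses on arbitrary inputs, and whether an efficient algorithm can recover that loss.

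For metric dissimilarities this question belongs to the theory of multi-dimensional assignment. When all pairs have equal weight, the best star is a $(2-2/n)$-approximation (Crama and Spieksma, 1992; Bandelt et al., 1994). For general weights, tree embeddings (Fakcharoenphol et al., 2004) give $O(\log n)$. On the negative side, several geometric cases are NP-hard to solve exactly (Ćustić et al., 2015; Borgwardt and Patterson, 2021), and fractional plans can be strictly cheaper than permutations (Friesecke, 2019). We know of no earlier hardness factor for this objective that is unbounded in $n$.

In this paper we prove a lower bound for every comparison graph. It shows that the logarithm is necessary, even if the running time is $m^{F(n)}$ for an arbitrary function $F$. It also determines the threshold exactly, including the leading constant, on a family of graphs where the threshold grows logarithmically. On those graphs, no polynomial-time procedure improves the worst-case ratio of tree initialization.

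The proof starts from the 2-to-2 Games Theorem (Khot et al., 2023). We reduce the degree of a game by random sampling, an idea used by Trevisan (2001) and Lee and Manurangsi (2024). Here the degree must be exactly $n$, however large the alphabet is. We therefore prove a structural property of the sampled game in place of a bound on its value. Routing duality then turns that property into a lower bound on matching cost.

## 2 CONSISTENT MATCHING ON A COMPARISON GRAPH

Let $G=([n],E)$ be a connected graph with $n\ge2$ and positive integer weights $w_{ij}$. An instance consists of a finite metric space $(\mathcal X,d)$ and multisets $X_1,\dots,X_n$ of $m$ points each. A *track* is a tuple $\tau=(p_1,\dots,p_n)$ of points, with cost

$$c(\tau)=\sum_{ij\in E}w_{ij}\,d(p_i,p_j). \tag{1}$$

A *matching* is a family of $m$ tracks whose $i$-th entries form the multiset $X_i$, for every $i$. This is the same as a consistent system of bijections. We write $\mathrm{OPT}$ for the least total cost of a matching.

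There are two natural lower bounds. Let $W_{ij}$ be the least total distance of a bijection between $X_i$ and $X_j$, and put $\mathrm{PAIR}=\sum_{ij\in E}w_{ij}W_{ij}$. Let $\mathrm{LP}$ be the optimum when tracks may have nonnegative real multiplicities; this is a multi-marginal optimal transport problem. Then $\mathrm{PAIR}\le\mathrm{LP}\le\mathrm{OPT}$.

Minimizing (1) is the same as maximizing the objective of Tang and Jebara with similarities proportional to $w_{ij}(\max d-d(p,q))$. We measure ratios by cost because the similarity form has a constant ratio on every fixed graph. To see this for $m\ge2$, draw $m$ independent tracks from an optimal fractional solution. Let each keep the elements that no earlier track drew, and fill the vacancies arbitrarily. The $t$-th track keeps two given entries with probability at least $(1-2/m)^{t-1}$, so in expectation at least a $(1-e^{-2})/2$ fraction of any nonnegative similarity is retained. The cost form is sensitive to errors even when nearly all elements can be matched well.

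## 3 TREE INITIALIZATION AND ITS OPTIMALITY

### 3.1 Initialization along a tree

For a tree $\mathcal T$ on $[n]$, let $W_{\mathcal T}(i,j)$ be the sum of $W$ along the tree path from $i$ to $j$.

> **Algorithm 1: Tree initialization**
>
> 1. Compute an optimal bijection and its cost $W_{ij}$ for each pair of sets.
> 2. Choose a tree $\mathcal T$ on $[n]$ that makes $\sum_{ij\in E}w_{ij}W_{\mathcal T}(i,j)$ small.
> 3. Return the tracks obtained by composing the bijections on the edges of $\mathcal T$.

By the triangle inequality, the sum in line 2 bounds the cost of the output. Later coordinate updates can only lower that cost.

The numbers $W_{ij}$ form a pseudometric. Fakcharoenphol et al. (2004), combined with the removal of Steiner vertices (Gupta, 2001), give in polynomial time a tree on $[n]$ whose distances dominate $W$ and have $w$-weighted sum $O(\log n)\cdot\mathrm{PAIR}$. With this tree, Algorithm 1 is an $O(\log n)$-approximation.

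### 3.2 Linear routings

For $h\in\mathbb R^n$, define

$$\|h\|=\sum_{ij\in E}w_{ij}|h_i-h_j|.$$

Orient the edges of $G$ arbitrarily. A *linear routing* is a list $f_1,\dots,f_n\in\mathbb R^E$ such that $f_i-f_j$ is a unit flow from $i$ to $j$, for all $i\ne j$. Write $f(e)=(f_1(e),\dots,f_n(e))$. If each edge $ij$ sends $w_{ij}$ units along $f_i-f_j$, the load on $e$ is $\|f(e)\|$. Define

$$\lambda(G)=\min_f\ \max_{e\in E}\ \frac{\|f(e)\|}{w_e}. \tag{2}$$

This is the value of a linear program of size polynomial in $n$. Every spanning tree gives a linear routing, and so does every mixture of trees, as in the oblivious routings of Räcke (2008).

### 3.3 Analysis of the approximation ratio

#### 3.3.1 A lower bound for every graph

**Theorem 1.** *Fix a connected weighted graph $G$ and $\varepsilon>0$. A randomized polynomial-time reduction maps each Boolean formula to a matching instance on $G$ and a number $\gamma>0$ such that:*

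- *if the formula is satisfiable, then $\gamma\le\mathrm{PAIR}\le\mathrm{OPT}\le(1+\varepsilon)\gamma$;*
- *if it is unsatisfiable, then $\mathrm{OPT}\ge(\lambda(G)-\varepsilon)\gamma$ with probability at least $3/4$.*

*Hence no polynomial-time algorithm has a ratio below $\lambda(G)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Unconditionally, the supremum of $\mathrm{OPT}/\mathrm{LP}$ over instances on $G$ is at least $\lambda(G)$.*

The proof is in §A of the supplementary material. The noiseless guarantee of Tang and Jebara applies when the pairwise optima are unique and $\mathrm{OPT}=\mathrm{PAIR}$. Theorem 1 shows that the promise $\mathrm{OPT}\le(1+\varepsilon)\mathrm{PAIR}$ does not help to beat $\lambda(G)$.

#### 3.3.2 Logarithmic thresholds

The *threshold* of $G$ is the infimum of the ratios achievable on $G$ in polynomial time.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The largest threshold of a weighted graph on $n$ vertices is $\Theta(\log n)$. This order is attained, with unit weights, by square grids and by a family of series-parallel graphs.*

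The proof is in §B. If $G$ is a tree, Algorithm 1 with $\mathcal T=G$ is exact. So the worst-case threshold jumps from $1$ at treewidth one to $\Theta(\log n)$ at treewidth two.

#### 3.3.3 Exact thresholds

Suppose the sets are indexed by $k$ factors, such as pose and lighting, each with $r$ values. Comparing two sets when they differ in one factor gives the Hamming graph $K_r^k$, with $n=r^k$ vertices and unit weights.

**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $k\ge1$ and $r\ge2$, the threshold of $K_r^k$ is exactly*

$$(k+1)\left(1-\frac1r\right).$$

*Algorithm 1 attains it by trying $2n$ explicit spanning trees. The threshold of the unit-weight cycle on $n$ vertices is exactly $2-2/n$, and the spanning tree of maximum similarity attains it. Unconditionally, both numbers equal the supremum of $\mathrm{OPT}/\mathrm{LP}$.*

The proof is in §C. The case $r=2$ is the hypercube, and the case $k=1$ is the complete graph. On a cyclic sequence of views, Tang and Jebara's own rule for choosing the tree is an optimal approximation algorithm.

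### 3.4 Outline of the reduction

All $n$ sets share a large common background and differ only at a few points, which we call depots. A matching must carry these differences through a long network of small gadgets. The network has many layers, one for each label of a game, and the constraints of the game determine how the layers are joined.

If the game is almost satisfiable, a good labeling selects a layer that closes up almost everywhere. All pairs of sets can then use nearly shortest routes at once.

If the game has low value, any choice of boundedly many labels per gadget falls apart after a few deletions into pieces that lie over trees. On a tree, the dual solution of (2) certifies a cost larger by the factor $\lambda(G)$.

## 4 CONCLUSION

For metric costs on general comparison graphs, the $O(\log n)$ ratio of tree initialization is the best achievable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On Hamming graphs and cycles even its constant is optimal. We have not shown that $\lambda(G)$ is the exact threshold on every graph. It also remains open whether the reduction can be made deterministic, and whether the bounds hold for Euclidean distances.

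### References

H.-J. Bandelt, Y. Crama and F. Spieksma. Approximation algorithms for multi-dimensional assignment problems with decomposable costs. *Discrete Appl. Math.*, 1994.

Y. Bartal and S. Leonardi. On-line routing in all-optical networks. *Theoret. Comput. Sci.*, 1999.

S. Borgwardt and S. Patterson. On the computational complexity of finding a sparse Wasserstein barycenter. *J. Comb. Optim.*, 2021.

Y. Crama and F. Spieksma. Approximation algorithms for three-dimensional assignment problems with triangle inequalities. *European J. Oper. Res.*, 1992.

A. Ćustić, B. Klinz and G. Woeginger. Geometric versions of the 3-dimensional assignment problem under general norms. *Discrete Optim.*, 2015.

S. Dilworth, D. Kutzarova and M. Ostrovskii. Lipschitz-free spaces on finite metric spaces. *Canad. J. Math.*, 2020.

J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.*, 2004.

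G. Friesecke. A simple counterexample to the Monge ansatz in multimarginal optimal transport, convex geometry of the set of Kantorovich plans, and the Frenkel–Kontorova model. *SIAM J. Math. Anal.*, 2019.

A. Gupta. Steiner points in tree metrics don't (really) help. *SODA*, 2001.

S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.* 198, 2023.

E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. *ITCS*, 2024.

B. Maggs, F. Meyer auf der Heide, B. Vöcking and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. *FOCS*, 1997.

D. Pachauri, R. Kondor and V. Singh. Solving the multi-way matching problem by permutation synchronization. *NIPS*, 2013.

H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

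D. Tang and T. Jebara. Initialization and coordinate optimization for multi-way matching. *AISTATS*, 2017.

L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

R. Wang and J. Hu. Shared information governs multi-view planted matching. arXiv:2611.32892, 2026.

## SUPPLEMENTARY MATERIAL

We prove Theorem 1 first. Theorems 2 and 3 then follow from estimates of $\lambda(G)$.

## A Proof of Theorem 1

A *game* has variables with labels in $\Sigma=\mathbb F_2^\ell$ and a list of constraints. Put $q=2^\ell$. Each constraint concerns an ordered pair of variables and requires their labels $a,b$ to satisfy

$$Ma+M'b\in\{\beta,\beta'\}. \tag{3}$$

The invertible matrices $M,M'$ and the vectors $\beta,\beta'$ depend on the constraint, and $\beta=\beta'$ is allowed. The *value* of the game is the largest fraction of constraints satisfied by one labeling.

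We use the following form of the 2-to-2 Games Theorem. It is due to Khot et al. (2023), completing work with Dinur and Kindler and using a contribution of Barak, Kothari and Steurer.

> For every $\delta>0$ there is an $\ell$ such that it is NP-hard to distinguish games of value at least $1-\delta$ from games of value at most $\delta$.

We may assume that the two variables of each constraint are distinct. Indeed, one-variable constraints can be optimized exactly, which decides the instance if they form more than a $2\delta$ fraction. Otherwise, deleting them changes $\delta$ by a bounded factor.

Write $\mathbf e_i$ for the unit vectors of $\mathbb R^n$ and $\mathbf 1$ for their sum. Put $\kappa=\sum_{e\in E}w_e$, so that $\sum_i\|\mathbf e_i\|=2\kappa$.

### A.1 The dual certificate

**Lemma 1.** *There are an integer-valued metric $\rho$ on $[n]$ and a real $n\times n$ matrix $\Phi$ with $\Phi\mathbf 1=0$ such that*

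$$|(\mathbf e_k-\mathbf e_l)^\top\Phi h|\le\rho_{kl}\|h\|\quad\text{for all }k,l,h, \tag{4}$$

*and $\operatorname{tr}\Phi\ge(\lambda(G)-\varepsilon)c_0$, where $c_0=\sum_{ij\in E}w_{ij}\rho_{ij}$.*

*Proof.* Since $G$ is connected, $\|\cdot\|$ is a norm on $Y=\mathbb R^n/\mathbb R\mathbf 1$. Give $Y^E$ the norm $\max_e\|f(e)\|/w_e$, and let $\partial:Y^E\to Y^n$ compute the net outflow at each vertex. Linear routings are the solutions of $\partial f=(\mathbf e_1,\dots,\mathbf e_n)$, and $\lambda(G)$ is their least norm.

By the Hahn–Banach theorem, some functional on $Y^n$ takes the value $\lambda(G)$ at $(\mathbf e_1,\dots,\mathbf e_n)$ and has norm one when composed with $\partial$. Write its components as the rows $A_k\perp\mathbf 1$ of a matrix $A$. Then

$$\operatorname{tr}A=\lambda(G),\qquad \sum_{kl\in E}w_{kl}\|A_k-A_l\|_*=1,$$

where $\|\cdot\|_*$ is the dual norm. Take $\Phi=tA$, and $\rho_{kl}=\lfloor t\|A_k-A_l\|_*\rfloor+1$ for $k\ne l$. This is a metric satisfying (4), and $c_0\le t+\kappa$. A large $t$ finishes the proof. ∎

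Fix $\Phi$ and $\rho$. Put $\bar\rho=\max\rho_{kl}$ and $K=4\bar\rho\kappa$.

### A.2 The instance

The construction takes a game and three integer constants $L\ge n$, $\Delta\ge nL\bar\rho$ and $\mu$, which are chosen in §A.7. Let $Z$ contain $\mu$ copies of each constraint in the list.

**The base graph.** The graph $\mathcal B$ is bipartite, and its vertices are called *centers* and *sites*. Each vertex $x$ has a position $y(x)\in\mathbb Z^n$.

- For each position $z\in[L]^n$ and each $\pi\in Z$ there is a center, which represents the first variable of $\pi$.
- For each position in $[L+1]^n$ and each $\pi\in Z$ there is a site, which represents the second variable of $\pi$.

There are $N=L^n|Z|$ centers and, since $L\ge n$, a total of $V\le4N$ vertices.

For each $z\in[L]^n$ and $i\in[n]$ we add a perfect matching between the centers at $z$ and the sites at $z+\mathbf e_i$. We call it the *bundle* $(z,i)$. Its edges have color $i$, and it has one edge carrying each constraint $\pi\in Z$.

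The endpoints are random. Give each vertex of the bundle a *port* of color $i$. For each variable $\xi$, take the edges whose constraint has first variable $\xi$. Attach their center ends, by a uniformly random bijection, to the ports of the centers at $z$ that represent $\xi$. Attach the site ends in the same way, using second variables. All these bijections are independent. We call the ports involved in one bijection a *class*. Every nonempty class has at least $\mu$ ports.

The graph $\mathcal B$ is simple and has $nN$ edges. Each vertex has at most one edge of each color, and each center has all $n$ colors.

**The label graph.** The graph $\Gamma$ has a *node* $(x,a)$ over each vertex $x$ of $\mathcal B$, for each $a\in\Sigma$. Over an edge from a center $x$ to a site $v$, join $(x,a)$ to $(v,b)$ whenever $(a,b)$ satisfies the constraint on that edge. A node has one or two neighbors over each edge at its vertex.

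The *shadow* of a subgraph of $\Gamma$ is its image in $\mathcal B$. For a set $D$ of edges of $\mathcal B$, we write $H-D$ for the subgraph $H$ with all edges over $D$ removed.

**The metric.** The points of $\mathcal X$ are the nodes over sites, together with one *depot* $v^*$ over each site $v$. A point has the position of its site. There are two kinds of links.

- A *move* of length $\rho_{kl}$ joins two points adjacent in $\Gamma$ to the same center node, through edges of colors $k\ne l$.
- A *depot link* of length $K$ joins $v^*$ to each $(v,b)$.

Let $d$ be the minimum of $\Delta$ and the shortest-path distance along links. Distinct points are at distance at least one.

**The sets.** Let $s(v^*)\in\{0,1\}^n$ indicate the colors present at $v$, and let $s(p)=0$ at all other points. The multiset $X_i$ contains $(n+1)N+s_i(p)$ copies of each point $p$. Exactly $N$ sites have color $i$, so the multisets have equal size. That size is polynomial in the size of the game. Put $\gamma=c_0N$.

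For any function $\phi$ of position, counting the edges of color $i$ gives

$$\sum_p s_i(p)\,\phi(y(p))=\sum_{x\text{ center}}\phi(y(x)+\mathbf e_i). \tag{5}$$

Fix $i$ and take $\phi(y)=\sum_k\rho_{ik}y_k$. It changes by at most the length of any link, and its values at points differ by at most $nL\bar\rho\le\Delta$. So it is 1-Lipschitz for $d$. By (5), its sums over $X_j$ and $X_i$ differ by $N\rho_{ij}$. Hence $W_{ij}\ge N\rho_{ij}$ and $\mathrm{PAIR}\ge\gamma$.

**Balance and gain.** For a family of tracks, let $u_i(p)$ count the tracks whose $i$-th entry is $p$. We call $u(p)\in\mathbb Z^n$ the *usage* of $p$. The family is *balanced* if $u(p)-s(p)$ is a multiple of $\mathbf 1$ for every $p$.

Every matching is balanced, and stays balanced when its constant tracks $(p,\dots,p)$ are removed. Conversely, a balanced family of at most $(n+1)N$ tracks extends to a matching by adding constant tracks, which cost nothing.

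Define the *gain* of a track $(p_1,\dots,p_n)$ as $\sum_i y(p_i)^\top\Phi\mathbf e_i$. The gain of a family is then $\sum_p y(p)^\top\Phi u(p)$. By (5) and $\Phi\mathbf 1=0$, every balanced family has gain

$$\sum_{x\text{ center}}\ \sum_i(y(x)+\mathbf e_i)^\top\Phi\mathbf e_i=N\operatorname{tr}\Phi. \tag{6}$$

### A.3 Games of high value

Suppose a labeling satisfies at least a $1-\delta$ fraction of the constraints. Give each vertex of $\mathcal B$ the label of its variable. At most $\delta nN$ edges are violated.

For each center $x$ with label $a$, form a track whose $i$-th entry is a neighbor of $(x,a)$ of color $i$. If that edge is satisfied, choose the neighbor given by the labeling. This track costs at most $c_0$.

Call a site *regular* if it has all $n$ colors and all its edges are satisfied. The tracks are already balanced at every point over a regular site. Sites with positions in $\{2,\dots,L\}^n$ have all colors, so at least $(1-n/L-n\delta)N$ sites are regular. Thus at most $n^2(1/L+\delta)N$ edges end at other sites.

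Consider such an edge, of color $i$, and let $(v,b)$ be the entry chosen for it. Add a track with $i$-th entry $v^*$ and all other entries $(v,b)$. It costs at most $\kappa K$. Together with the original entry, it contributes $\mathbf 1$ to the usage of $(v,b)$ and $\mathbf e_i$ to the usage of $v^*$.

The resulting family is balanced and has at most $(n+1)N$ tracks. Therefore

$$\mathrm{OPT}\le c_0N+\kappa Kn^2(1/L+\delta)N. \tag{7}$$

### A.4 An inequality on trees

In a walk between sites of $\mathcal B$, a *step* passes through one center along edges of colors $k\ne l$, and has length $\rho_{kl}$.

**Lemma 2.** *Let $\mathcal T$ be a subtree of $\mathcal B$, and take a finite family of $n$-tuples of its sites, with usage $u$. For each tuple and each $ij\in E$, choose a walk of steps in $\mathcal T$ from entry $i$ to entry $j$. Let $C$ be the total length of these walks, weighted by $w_{ij}$. Then*

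$$\sum_v y(v)^\top\Phi u(v)\le C+\bar\rho\sum_v\|u(v)\|.$$

*Proof.* Root $\mathcal T$ at a site $o$. For each vertex $x$, let $h(x)$ be the sum of $u$ over the sites in the subtree rooted at $x$. Then $h(o)$ is a multiple of $\mathbf 1$.

For a site $v\ne o$, let $v^-$ be its grandparent and let $\rho(v)=\rho_{kl}$ be the length of the step between them. Here $y(v)-y(v^-)=\mathbf e_k-\mathbf e_l$. Summation by parts and (4) give

$$\sum_v y(v)^\top\Phi u(v)=\sum_{v\ne o}(y(v)-y(v^-))^\top\Phi h(v)\le\sum_{v\ne o}\rho(v)\|h(v)\|. \tag{8}$$

Now fix a center $x$ and an edge $ij\in E$. For each child $v$ of $x$, put $t_v=h_i(v)-h_j(v)$. Consider the function on sites that equals $\rho(v)$ throughout the subtree of each child $v$, and equals zero elsewhere. A step through $x$ changes it by at most the length of the step, since $\rho$ is a metric. Other steps do not change it. So the steps through $x$ in the $ij$-walks have total length at least

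$$\Big|\sum_v\rho(v)t_v\Big|\ \ge\ \sum_v\rho(v)|t_v|-\bar\rho\Big(\sum_v|t_v|-\Big|\sum_vt_v\Big|\Big).$$

This inequality holds because $\sum|a_v|-|\sum a_v|$ is twice the smaller of $\sum\max(a_v,0)$ and $\sum\max(-a_v,0)$.

Multiply by $w_{ij}$ and sum over $ij$ and $x$ to get

$$C\ge\sum_{v\ne o}\rho(v)\|h(v)\|-\bar\rho\Big(\sum_{v\ne o}\|h(v)\|-\sum_{x\text{ center}}\|h(x)\|\Big).$$

At each site, $\|h(v)\|\le\|u(v)\|+\sum_{x\text{ child of }v}\|h(x)\|$. So the last bracket is at most $\sum_v\|u(v)\|$. Combining this with (8) proves the lemma. ∎

### A.5 Cutting the label graph

Call a subgraph of $\Gamma$ *$B$-thin* if it has at most $B$ nodes over each vertex.

**Lemma 3.** *Let $B,g$ be positive integers and $0<\zeta<1$. There is $\delta_0=\delta_0(n,B,\zeta)>0$ such that the following holds for every $q$ and every $\mu\ge\mu_0(n,B,g,\zeta,q)$. If the game has value at most $\delta_0$, then with probability at least $3/4$, every $B$-thin subgraph $H$ admits a set $D$ of at most $\zeta N$ edges of $\mathcal B$ such that:*

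- *$\mathcal B-D$ has no cycle of length at most $g$;*
- *the shadow of each component of $H-D$ is a tree.*

It is essential that $\delta_0$ does not depend on $q$.

*Proof.* Put $\sigma=\zeta/(3n)$ and $\alpha=\sigma\zeta/3$. Choose $\delta_0$, and then an integer $R\ge B$, so that

$$\left(9\cdot4^{B+1}n\delta_0/\alpha\right)^\alpha\le2^{-14nB-3},\qquad(3qR)^{B/R}\le2. \tag{9}$$

A component of a subgraph of $\Gamma$ is *large* if it has at least $R$ nodes, and *small* otherwise. For a subgraph $J$ and a vertex $x$, let $S_J(x)\subseteq\Sigma$ be the linear span of

- the labels of nodes over $x$ in large components of $J$, and
- the sums $a+a'$ for which $(x,a)$ and $(x,a')$ lie in the same component of $J$.

Say that $J$ *satisfies* an edge $xv$ of $\mathcal B$ if some pair in $S_J(x)\times S_J(v)$ satisfies its constraint.

**Step 1: few omitted edges are satisfied.** We claim that the following holds with probability at least $7/8$.

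> (∗) Let $J\subseteq\Gamma-D$ be $B$-thin, and suppose its small components have tree shadows. If $J$ satisfies every edge of $D$, then $|D|<\alpha N$.

Suppose $(J,D)$ violates (∗). By shrinking $D$, assume $|D|=j:=\lceil\alpha N\rceil$. We first give this pair a short description.

Take a small component of $J$ and a node $(x_0,a_0)$ in it. Its shadow is a tree and the matrices in (3) are invertible. So there are vectors $t_x$ with $t_{x_0}=a_0$ and $Mt_x+M't_v=0$ on every edge $xv$ of the shadow. The translation $(x,a)\mapsto(x,a+t_x)$ maps the component to a connected subgraph of $\Gamma-D$ containing a node with label $0$. It preserves sums of two labels over the same vertex.

Let $J^*$ be the union of the large components and these translated small components. It is $B$-thin, and $S_J(x)$ lies in the span $S(x)$ of the labels of $J^*$ over $x$. In particular $|S(x)|\le2^B$.

Record the following data.

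1. The set $\Pi$ of ports used by $D$. There are at most $2^{2nN}$ choices.
2. One node in each large component of $J$. These are at most $BV/R$ of the $qV$ nodes, so by (9) there are at most $(3qR)^{BV/R}\le2^V$ choices.
3. The nodes of $J^*$ with label $0$. There are at most $2^V$ choices.
4. A breadth-first search of $J^*$ from the nodes in items 2 and 3. For each node reached, use $2n$ bits to specify its neighbors in $J^*$, naming each by its color and its rank among the at most two possible labels. After padding, there are at most $2^{2nBV}$ choices.

Since $V\le4N$ and $n\ge2$, there are at most $2^{14nBN}$ descriptions.

Fix one description, and reveal the attachments at all ports outside $\Pi$. This determines which edges form $D$, although their endpoints remain unknown. It also determines the outcome of the search, and hence all spans $S(x)$. We discard the description if the unrevealed ends are not exactly the two ends of $j$ edges, if the search uses a port of $\Pi$, or if its outcome is not a $B$-thin subgraph.

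Conditionally, the ends of the edges in $D$ are attached to $\Pi$ by independent uniform bijections within the classes. Compare this with the experiment in which each end independently chooses a uniform port of $\Pi$ in its class. Let $\theta_\eta$ be the probability, in that experiment, that the constraint of $\eta\in D$ is satisfied by some pair from the spans at its endpoints. Since $1/r!\le3^r/r^r$, the conditional probability that this happens for all edges of $D$ under the bijections is at most

$$9^j\prod_{\eta\in D}\theta_\eta\le\Big(\frac9j\sum_{\eta\in D}\theta_\eta\Big)^j. \tag{10}$$

To bound the sum, fix a bundle and label the variables of the game independently as follows. Each variable chooses its center class or its site class in this bundle by a fair coin. It chooses a uniform port of $\Pi$ in that class, and then a uniform label from the span at that port. If there is no such port, it takes label $0$.

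For each edge $\eta\in D$ in the bundle, this labeling satisfies its constraint with probability at least $\theta_\eta/4^{B+1}$. No labeling satisfies more than $\delta_0|Z|$ of the constraints in a bundle. Summing over the $nL^n$ bundles gives

$$\sum_{\eta\in D}\theta_\eta\le4^{B+1}\delta_0nN.$$

By (9), the probability (10) is at most $2^{-(14nB+3)N}$. A union bound over descriptions proves the claim.

**Step 2: few edges lie on short cycles.** Let $g'=\max(g,4R+3)$. Fix a vertex and a sequence of at most $g'$ colors, and follow the corresponding walk, revealing attachments as needed. For the walk to be a cycle, its last edge must attach to one specified port. This has conditional probability at most $1/(\mu-2g')$.

The expected number of vertices on cycles of length at most $g'$ is therefore at most $Vn^{g'+1}/(\mu-2g')$. Let $D_1$ be the set of edges on such cycles. For large $\mu$, Markov's inequality gives $|D_1|\le\zeta N/3$ with probability at least $7/8$.

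Fix a base graph for which this bound and (∗) both hold.

**Step 3: choosing $D$.** Let $H$ be $B$-thin. Form $D_2$ by including each edge of $\mathcal B$ independently with probability $\sigma$. For each edge $\eta$ put

$$J_\eta=H-(D_1\cup D_2\cup\{\eta\}),$$

and let $D_3$ be the set of edges $\eta$ satisfied by $J_\eta$.

For all $\eta\in D_2$, the graph $J_\eta$ is the same graph $H-(D_1\cup D_2)$. Its small components have tree shadows, because $\mathcal B-D_1$ has no cycle of length at most $R$. So (∗) gives $|D_2\cap D_3|<\alpha N$.

The graph $J_\eta$ does not depend on whether $\eta\in D_2$. Hence $\sigma\,\mathbb E|D_3|=\mathbb E|D_2\cap D_3|\le\alpha N$. It follows that $\mathbb E(|D_2|+|D_3|)\le2\zeta N/3$. Fix an outcome meeting this bound and let $D=D_1\cup D_2\cup D_3$.

**Step 4: the shadows are trees.** Suppose a component of $H-D$ has a cycle in its shadow. Choose a node of this component, over a vertex $x_0$. The ball of radius $2R+1$ around $x_0$ in $\mathcal B-D_1$ induces a tree, so the shadow leaves this ball. The component therefore contains a path that starts over $x_0$, stays over the ball, and ends over a vertex $x_1$ at distance $2R+1$.

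Let $\eta$ be the middle edge of the tree path from $x_0$ to $x_1$. Our path crosses over $\eta$ an odd number of times, alternating in direction. The crossings divide it into pieces that lie in $J_\eta$. The first and last pieces each have more than $R$ nodes, so they lie in large components. Each other piece begins and ends over the same endpoint of $\eta$.

At each endpoint of $\eta$, add up the labels of all the crossings. One of these labels belongs to a large component, and the rest come in pairs from common components. So the sum lies in $S_{J_\eta}$ at that endpoint.

A sum of an odd number of solutions of (3) over $\mathbb F_2$ is again a solution. Thus $J_\eta$ satisfies $\eta$, and $\eta\in D_3$. This is impossible, since the path lies in $H-D$. ∎

### A.6 Games of low value

Apply Lemma 3 with

$$B=\Delta n^\Delta,\qquad g=2\kappa\Delta,\qquad\zeta=\frac1{B\Delta}, \tag{11}$$

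and suppose its conclusion holds. We show that

$$\mathrm{OPT}\ge N\operatorname{tr}\Phi-O(N/\Delta). \tag{12}$$

In this subsection, implied constants depend only on $G,\Phi,\rho$ and $L$. In particular, every track has gain $O(1)$ in absolute value.

Take an optimal matching and remove its constant tracks. We may assume its cost is at most $N\operatorname{tr}\Phi=O(N)$. Since $G$ is connected, each remaining track costs at least one. We will set aside $O(N/\Delta)$ *exceptional* tracks and compare gain with cost on the others.

**Long tracks.** A track is exceptional if $d(p_i,p_j)=\Delta$ for some $ij\in E$. There are $O(N/\Delta)$ such tracks.

For every other track $\tau$, fix a shortest path of links from $p_i$ to $p_j$ for each $ij\in E$. Draw each move as two edges of $\Gamma$. The union of these paths is the *support* of $\tau$, and its image in $\mathcal B$ is the shadow of $\tau$. The support is connected, since $G$ is. It has at most $2c(\tau)\le g$ edges and at most $3c(\tau)$ nodes.

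**Crowded regions.** The *load* of a vertex $x$ is the number of pairs consisting of a track and a node of its support over $x$. The total load is $O(N)$. So $O(N/B)$ vertices have load above $B$.

Let $U_t$ be the set of vertices within $t$ edges of those vertices. For $0\le t<\Delta$,

$$|U_t|\le n^\Delta\cdot O(N/B)=O(N/\Delta).$$

A shadow that meets both $U_t$ and its complement contains a vertex of $U_{t+1}\setminus U_t$. Summed over $t$, the number of such tracks is at most the total load. Hence for some $t<\Delta$ there are only $O(N/\Delta)$ of them. Make them exceptional and put $U=U_t$.

Each remaining track is *inner*, with shadow inside $U$, or *outer*, with shadow disjoint from $U$.

**Cutting.** Let $H$ be the union of those supports of outer tracks that contain no depot. It is $B$-thin. Take $D$ from Lemma 3. An edge belongs to the shadows of at most $B$ outer tracks, so at most $B|D|\le N/\Delta$ outer tracks use an edge of $D$. Make these exceptional too.

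Call a surviving outer track a *depot track* if its support contains a depot, and *plain* otherwise. We now bound the gain of each kind of track.

*Exceptional tracks.* Their total gain is $O(N/\Delta)$.

*Inner tracks.* Only inner and exceptional tracks have entries over $U$. By balance, the inner usage at each point over $U$ equals $s(p)$ minus the exceptional usage, modulo $\mathbf 1$. The vector $s$ is nonzero at no more than one point per site. So the inner tracks have total gain $O(|U|)+O(N/\Delta)=O(N/\Delta)$.

*Depot tracks.* The shadow of such a track $\tau$ avoids $D$ and has at most $g$ edges, so it is a tree. One of its paths contains a depot link, which vanishes on projection to $\mathcal B$. The projected walks therefore have weighted length at most $c(\tau)-K$. The usage vectors of a single track have total norm at most $2\kappa$. By Lemma 2,

$$\operatorname{gain}(\tau)\le c(\tau)-K+2\bar\rho\kappa=c(\tau)-2\bar\rho\kappa. \tag{13}$$

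*Plain tracks.* The support of each lies in one component of $H-D$. Group the plain tracks by component, project each group to the shadow of its component, and apply Lemma 2. Projection can only lower the total norm of the usage vectors, and different components have no point in common. Therefore

$$\operatorname{gain}(\text{plain})\le\operatorname{cost}(\text{plain})+\bar\rho\sum_p\|u^{\rm plain}(p)\|,$$

where $p$ ranges over points that are neither depots nor over $U$.

At such a point $s(p)=0$, and no inner track has an entry. By balance, $u^{\rm plain}(p)$ is the negative of the usage by depot and exceptional tracks, modulo $\mathbf 1$. Each of those tracks contributes at most $2\kappa$ to the sum of norms. If there are $N_{\rm dep}$ depot tracks, then

$$\operatorname{gain}(\text{plain})\le\operatorname{cost}(\text{plain})+2\bar\rho\kappa N_{\rm dep}+O(N/\Delta). \tag{14}$$

Add the four bounds. The depot terms in (13) and (14) cancel, so the total gain is at most $\mathrm{OPT}+O(N/\Delta)$. By (6), this proves (12).

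### A.7 Choosing the constants

Given $G$ and $\varepsilon$, fix $\Phi$ and $\rho$ by Lemma 1. Then make the following choices in order.

1. Choose $L\ge n$ with $2\kappa Kn^2/L\le\varepsilon c_0$.
2. Choose $\Delta\ge nL\bar\rho$ so that the error in (12) is at most $\varepsilon c_0N$.
3. Take $\delta_0$ from Lemma 3 with the parameters (11), and put $\delta=\min(\delta_0,1/L)$.
4. Take $q$ from the 2-to-2 Games Theorem, and then $\mu$ from Lemma 3.

A game of value at least $1-\delta$ gives $\gamma\le\mathrm{PAIR}\le\mathrm{OPT}\le(1+\varepsilon)\gamma$, by §A.2 and (7). A game of value at most $\delta$ gives $\mathrm{OPT}\ge(\lambda(G)-2\varepsilon)\gamma$ with probability at least $3/4$, by (12). Replacing $\varepsilon$ by $\varepsilon/2$ gives the reduction.

For the unconditional statement, take a power of two $q\ge1/\delta$ in step 4. Use the game with two variables and the $q$ constraints $a+b=\beta$, one for each $\beta\in\Sigma$. Its value is $1/q$, so some base graph satisfies (12).

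In this game each center node defines exactly one track. Give all these tracks weight $1/q$. Every constraint is a bijection, so the usage is $\mathbf 1/q$ at each node over a site with all colors. At the other sites, add the correcting tracks of §A.3, each with weight $1/q$.

This fractional family is balanced and has total weight at most $(n+1)N$. Its cost is at most the right side of (7) with $\delta=0$. Padding it with constant tracks gives $\mathrm{LP}\le(1+\varepsilon)\gamma$. Hence $\mathrm{OPT}/\mathrm{LP}\ge(\lambda(G)-2\varepsilon)/(1+\varepsilon)$, and $\varepsilon$ is arbitrary. ∎

## B Proof of Theorem 2

The upper bound is in §3.1. By Theorem 1, it remains to bound $\lambda$ from below.

**Grids.** Suppose a set of demands can be sent along paths with load at most $w_e$ on every edge $e$. The flow $f_i-f_j$ is the sum of the flows $f_k-f_l$ over the edges $kl$ of any path from $i$ to $j$. So a linear routing serves the same demands with load at most $\|f(e)\|$ on $e$. Thus $G$ has an oblivious routing with competitive ratio at most $\lambda(G)$.

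Every oblivious routing on the square grid with $n$ vertices has competitive ratio $\Omega(\log n)$ (Maggs et al., 1997; Bartal and Leonardi, 1999). Hence $\lambda=\Omega(\log n)$ for grids. Attaching leaves does not decrease $\lambda$, which gives examples for every $n$.

**Series-parallel graphs.** Start with one directed edge. For $k\ge1$ rounds, replace every edge by two parallel directed paths of length two. The resulting diamond graph is series-parallel. It has $4^k$ edges and $n=2+2(4^k-1)/3$ vertices. We use the Haar description of its cycle space, following Dilworth et al. (2020).

Index the edges by binary strings of length $2k$. Each round contributes two bits, the first choosing the path and the second choosing the edge on it. For $1\le j\le k$ and a string $a$ of length $2(k-j)$, let $z_a$ equal $1$ on strings beginning with $a0$, equal $-1$ on strings beginning with $a1$, and vanish elsewhere. These vectors are orthogonal circulations. There are $(4^k-1)/3=|E|-n+1$ of them, so they form a basis of the cycle space.

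Let $Q(e,e')=(-1)^t$, where $t$ is the length of the longest common prefix of $e$ and $e'$. Grouping edges by this length gives

$$Qz_a=\Big(1+\sum_{t=1}^{2j-1}(-1)^t2^{t-1}-2^{2j-1}\Big)z_a=-\tfrac23(4^j-1)z_a.$$

Take an optimal linear routing. Let $P$ be the matrix whose column for the directed edge $xy$ is $f_x-f_y$. The absolute values of its entries sum to at most $\lambda|E|$. Also, $I-P$ is a projection onto the cycle space, and $Q$ preserves that space. Therefore

$$\lambda4^k\ge\operatorname{tr}(QP)=\operatorname{tr}Q-\operatorname{tr}\big(Q(I-P)\big)=4^k+\sum_{j=1}^k4^{k-j}\cdot\tfrac23(4^j-1).$$

Each term of the sum is at least $4^k/2$. Hence $\lambda\ge1+k/2\ge1+\frac14\log_2n$. ∎

## C Proof of Theorem 3

For each graph we show that Algorithm 1 has cost at most the stated number times $\mathrm{PAIR}$, and that $\lambda$ is at least that number. Theorem 1 and $\mathrm{PAIR}\le\mathrm{LP}$ then give all the claims.

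The lower bounds use weak duality. Suppose $G$ has unit weights, $\Phi\mathbf 1=0$, and the rows of $\Phi$ satisfy $|\langle\Phi_x-\Phi_y,h\rangle|\le\|h\|$ for every edge $xy$ and every $h$. For an optimal routing $f$,

$$\operatorname{tr}\Phi=\sum_{xy\in E}\langle\Phi_x-\Phi_y,f(xy)\rangle\le\lambda(G)|E|. \tag{15}$$

**Hamming graphs, upper bound.** Let the vertex set be $\{0,\dots,r-1\}^k$ and put $\theta=1-1/r$. Given a root $z$, define the parent of $x\ne z$ by changing the first coordinate in which they differ to its value in $z$. This gives a spanning tree.

Choose $z$ uniformly. Consider an edge of $G$ in coordinate direction $t$. The tree path between its endpoints uses, in expectation, $2\theta$ edges in each direction $s\le t$, and none in later directions.

Permuting the symbols within each coordinate preserves the distribution of the tree and acts transitively on the edges of each direction. All directions have equally many edges. So an edge in direction $s$ lies on $2\theta(k-s+1)$ of these paths in expectation. With the coordinate order reversed, this number is $2\theta s$.

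Averaging over all roots and both orders gives

$$\mathbb E\sum_{xy\in E}W_{\mathcal T}(x,y)=\theta(k+1)\,\mathrm{PAIR}.$$

The best of these $2n$ trees does at least as well.

**Hamming graphs, lower bound.** Put $a(t)=(r-1)kt-r\binom t2$. The Hamming distance from a fixed vertex to a uniform vertex is binomial with parameters $k$ and $\theta$. The mean of $a$ under this law is $\bar a=r\theta^2k(k+1)/2$. Define

$$\Phi_{xz}=\bar a-a(\operatorname{dist}(x,z)),$$

so that $\Phi\mathbf 1=0$ and $\operatorname{tr}\Phi=n\bar a$.

By symmetry it suffices to check the edge with $x=(0,\dots,0)$ and $y=(1,0,\dots,0)$. Suppose $z$ has $t$ nonzero entries among its last $k-1$ coordinates. Then $\Phi_{xz}-\Phi_{yz}$ equals $(r-1)k-rt$ if $z_1=0$, equals the negative of this if $z_1=1$, and is zero otherwise.

This vector is the net outflow of the following flow, which puts at most one unit on each edge.

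- In direction 1, every edge with an endpoint of symbol 0 carries one unit away from that endpoint. Every other edge with an endpoint of symbol 1 carries one unit toward that endpoint.
- In the slice $z_1=0$, in each other direction, one unit goes from symbol 0 to each nonzero symbol.
- In the slice $z_1=1$, the corresponding edges carry one unit the opposite way.

Indeed, the net outflow at a vertex with $z_1=0$ is $(r-1)+(r-1)(k-1-t)-t=(r-1)k-rt$. The case $z_1=1$ is symmetric, and every other vertex receives and sends one unit.

It follows that $|\langle\Phi_x-\Phi_y,h\rangle|\le\|h\|$. Since $|E|=nkr\theta/2$, inequality (15) gives $\lambda\ge\theta(k+1)$.

**Cycles.** The spanning tree of maximum similarity omits an edge $e$ with largest $W_e$, so $W_e\ge\mathrm{PAIR}/n$. The other edges cost $\mathrm{PAIR}-W_e$ in total. By the triangle inequality, the omitted edge costs at most the same amount. The total is at most $(2-2/n)\mathrm{PAIR}$.

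For the lower bound, take $\Phi=2(I-\mathbf 1\mathbf 1^\top/n)$. The endpoints of an edge $xy$ are joined by two edge-disjoint paths, so $2|h_x-h_y|\le\|h\|$. Now (15) gives $\lambda\ge2(n-1)/n$. ∎
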